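# EFFICIENCY OF A CLASS OF LOCAL CONSTANT KERNEL ESTIMATORS IN A BESOV SPACE AND THE RIEMANN HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2014) estimates a regression with the kernels $M_k$ of Mynbaev and Martins-Filho (2010), which combine $k$ integer dilations of a seed kernel. We ask what this special form costs when $k$ is large. Efficiency is measured against the best unrestricted kernel, by the worst-case asymptotic mean squared error at a point, over a ball of $\mathcal B^r_{p,q}$ with $r>1/p$ and under a smooth design. We show that the efficiency of the best seed, with signed seeds allowed, converges as $k\to\infty$, and we identify the limit. In each such Besov space, the limit equals one for every equivalent translation-invariant homogeneous seminorm if and only if the Riemann hypothesis holds. The equivalence also holds for any single Sobolev ball, and for any single Hölder ball of order below one. On these balls the efficiency of nonnegative seeds stays bounded away from one as $k\to\infty$. For the Gaussian seed we find the limiting Sobolev efficiency in closed form. It is 0.998 at smoothness three and tends to zero as the smoothness grows.

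**Keywords and phrases.** bias reduction, optimal kernel, Mellin transform, Riemann zeta function

**JEL classifications.** C13; C14.

**AMS-MS classifications.** 62G08, 62G20, 11M26.

## 1 Introduction

Suppose that we observe $n$ independent copies $(X_j,Y_j)$ of a pair $(X,Y)$, where $X$ has density $f$ and

$$Y=m(X)+\varepsilon,\qquad E[\varepsilon|X]=0,\qquad Var[\varepsilon|X]=\sigma^2. \tag{1}$$

Starting from a seed $K$ with $\int K=1$, Mynbaev and Martins-Filho (2010) constructed the kernels

$$M_k(u)=\sum_{s=1}^k(-1)^{s+1}\frac{w_{k,s}}{s}\Big[K\Big(\frac us\Big)+K\Big(-\frac us\Big)\Big],\qquad w_{k,s}=\frac{(k!)^2}{(k+s)!\,(k-s)!}. \tag{2}$$

Lee (2014) used them to define the local constant estimators

$$\hat m_k(x)=\frac{\sum_{j=1}^nM_k\big((X_j-x)/h_n\big)Y_j}{\sum_{j=1}^nM_k\big((X_j-x)/h_n\big)}. \tag{3}$$

The smoothing bias of $M_k$ is an average of differences of order $2k$. It is therefore $O(h_n^r)$ on $\mathcal B^r_{\infty,q}$ when $2k>r$ and the seed has enough moments. Since $r$ is unknown, it is tempting to take $k$ very large, and in Lee's simulations the root mean squared error changes little between $k=2$ and $k=4$. This raises a question about constants. If $k$ is large and the seed is well chosen, is (3) as good as the best kernel estimator, or does the form (2) cause a loss that no seed can repair?

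Work on (2) has concerned a fixed $k$, including the extension to derivatives by Mynbaev et al. (2016). The construction is a generalized jackknife (Schucany and Sommers (1977), Jones and Foster (1993)). In approximation theory, Foucart et al. (2009) used the same operator with a triangular seed to find the order in $k$ of the Jackson–Stechkin constant. Optimal unrestricted kernels were studied by Sacks and Ylvisaker (1981), Donoho and Liu (1991), Donoho and Low (1992) and Zhao (1997). To our knowledge, the class (2) has not been compared with these optima as $k$ grows.

Our first contribution is to show that, for an even Schwartz seed, $M_k$ converges to a kernel $M_\infty$ of infinite order. Under a smooth design we obtain the exact asymptotic risk of a trimmed version of (3) along every sequence $k_n\to\infty$.

Our second and main contribution answers the question, with signed seeds allowed as in Lee (2014). As far as the limiting risk is concerned, (2) imposes on an even kernel $M$ exactly the restrictions

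$$\int M(u)|u|^{\rho-1}du=0\qquad\text{whenever }\zeta(\rho)=0\text{ and }\operatorname{Re}\rho>1/2, \tag{4}$$

counted with multiplicity, where $\zeta$ is the Riemann zeta function. Under the Riemann hypothesis (RH) the class is therefore efficient in the limit on every Besov ball with $r>1/p$. Conversely, limiting efficiency on one Sobolev ball, or on one Hölder ball of order below one, implies RH. In every other Besov space the converse holds for a suitable equivalent seminorm.

A proof of RH, with a formal verification, was announced by Alpöge in November 2026 (see the exposition arXiv:2612.09198). We have not checked that proof, and none of our arguments uses it. Granted it, the answer to our question is that the class loses nothing, and our converse shows that no weaker fact about $\zeta$ would have sufficed. From published results alone we obtain a limiting efficiency of at least $1-10^{-7}(r+1)$.

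Our third contribution concerns the seeds used in practice, for which the zeros on the critical line matter. On the Sobolev and Hölder balls just mentioned, nonnegative seeds cannot approach efficiency one. For the Gaussian seed we compute the limiting Sobolev efficiency exactly.

The closest precedent for (4) is the closure criterion for RH of Nyman (1950) and Beurling (1955), refined by Burnol (2001) and Báez-Duarte (2003, 2005). That criterion concerns approximation by dilations in a Lebesgue norm. Here the variance and a dual Besov norm must be controlled together, and the multipliers are the Dirichlet polynomials generated by (2). From Báez-Duarte (2003) we borrow the idea of dividing by a slightly shifted zeta function.

Section 2 introduces the Besov seminorms and the limit kernel. Section 3 gives the risk and efficiency of the estimators. Section 4 treats the Gaussian seed, and Section 5 is a summary. Proofs and a table are in the appendices.

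## 2 A class of kernels

### 2.1 Finite differences and Besov spaces

Fix $1\le p,q\le\infty$, $r>1/p$ and an integer $\ell>r$. Put

$$\alpha=r-1/p,\qquad d=\lfloor\alpha\rfloor.$$

With $\Delta_h^\ell$ the difference of order $\ell$, let

$$\|\phi\|_b=\Big\{\int_{\mathbb R}\big(|h|^{-r}\|\Delta^\ell_h\phi\|_p\big)^q\frac{dh}{|h|}\Big\}^{1/q},$$

with a supremum if $q=\infty$. The space $\mathcal B=\mathcal B^r_{p,q}$ consists of the $\phi\in L_p$ with $\|\phi\|_b<\infty$. It embeds in every Hölder space of order less than $\alpha$ (Triebel (1983)), and we use continuous versions throughout. Lee (2014) takes $p=\infty$, so that $\alpha=r$.

Constants depend on the seminorm, which already changes with $\ell$. We call a seminorm $\|\cdot\|$ on $\mathcal B$ *invariant* if it is equivalent to $\|\cdot\|_b$ and

$$\|\phi(\lambda\cdot+y)\|=|\lambda|^\alpha\|\phi\|\qquad\text{for all }\lambda\ne0,\ y\in\mathbb R.$$

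One example is $\|\cdot\|_b$. For $p=q=\infty$, $r<1$ and $\ell=1$ it is the *Hölder seminorm*. For $p=q=2$ it is a multiple of the *Sobolev seminorm*

$$\|\phi\|_S=\Big\{\frac1{2\pi}\int|t|^{2\alpha+1}|\mathcal F\phi(t)|^2dt\Big\}^{1/2},$$

where $\mathcal F\phi(t)=\int e^{-itu}\phi(u)du$. From now on an invariant seminorm $\|\cdot\|$ is fixed.

Write $\|M\|_{1,a}=\int|M(u)|(1+|u|)^adu$. Let $\mathcal M$ be the set of bounded measurable $M$ such that $\|M\|_{1,a}<\infty$ for some $a>\alpha$, $\int M=1$, and $\int u^jM(u)du=0$ for $1\le j\le d$. For $M\in\mathcal M$ define the bias, variance and risk constants

$$B(M)=\sup_{\phi\in\mathcal B,\ \|\phi\|\le1}\Big|\int M\phi-\phi(0)\Big|,\qquad V(M)=\int M^2,$$

$$R(M)=B(M)^{2/(2\alpha+1)}V(M)^{2\alpha/(2\alpha+1)},\qquad R^*=\inf_{M\in\mathcal M}R(M).$$

The dilation $M^{[\lambda]}(u)=\lambda^{-1}M(u/\lambda)$ multiplies $B$ by $\lambda^\alpha$ and $V$ by $\lambda^{-1}$, so it preserves $R$. With $J=B^2+V$,

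$$\inf_{\lambda>0}J(M^{[\lambda]})=C_\alpha R(M),\qquad C_\alpha=(2\alpha+1)(2\alpha)^{-2\alpha/(2\alpha+1)}. \tag{5}$$

**Lemma 1** *$B$ is finite on $\mathcal M$, and $R^*>0$. For each $a>\alpha$ there is $C$ such that $|B(M)-B(N)|\le C\|M-N\|_{1,a}$ for all $M,N\in\mathcal M$.*

We use the Mellin transform in the form $\widetilde M(z)=\int M(u)|u|^zdu$. Put $\Omega=\{z:-1/2<\operatorname{Re}z<0\}$.

**Lemma 2** *Let $N_l\in\mathcal M$ with $\sup_lJ(N_l)<\infty$. Then the $\widetilde N_l$ are uniformly bounded on compact subsets of $\Omega$. If also $N_l\to N\in\mathcal M$ in $L_2$, then $\widetilde N_l\to\widetilde N$ on $\Omega$.*

### 2.2 Kernels of growing order

A *seed* is a bounded Lipschitz function $K$ with $\int K=1$ and $\|K\|_{1,a}<\infty$ for some $a>\alpha$. It may change sign. We write $M_k^K$ when the seed must be shown. From (2),

$$\widetilde M_k(z)=D_k(z)\widetilde K(z),\qquad D_k(z)=2\sum_{s=1}^k(-1)^{s+1}w_{k,s}\,s^z. \tag{6}$$

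A difference of order $2k$ annihilates polynomials of lower degree. Hence $D_k(0)=1$ and $D_k(2j)=0$ for $1\le j<k$, so $M_k\in\mathcal M$ when $2k>\alpha$. Define the entire function

$$D(z)=2(1-2^{1+z})\zeta(-z).$$

The pointwise limit in the next lemma is a known formula (Wolfram Research, formula 10.01.09.0002.01). We also need a bound that is uniform in $k$.

**Lemma 3** *$D_k\to D$ uniformly on compact sets. For each integer $j\ge1$ there is $C$ such that $|D_k(z)|\le C(1+|z|)^{2j}$ whenever $k\ge j$ and $\operatorname{Re}z\le2j-2$.*

**Theorem 1** *Let $K$ be an even Schwartz function. Then the series*

$$M_\infty(u)=2\sum_{s=1}^\infty\frac{(-1)^{s+1}}{s}K\Big(\frac us\Big)$$

*converges, and*

*(a) $|M_k|\le2\sup_u|K(u)+uK'(u)|$ for $1\le k\le\infty$;*

*(b) $\|M_k-M_\infty\|_2+\|M_k-M_\infty\|_{1,a}\to0$ for every $a>0$;*

*(c) $\widetilde M_\infty=D\widetilde K$ on $\operatorname{Re}z>-1$.*

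Since $D(0)=1$ and $D(2j)=0$ for all $j\ge1$, an even Schwartz seed gives $M_\infty\in\mathcal M$ for every $\alpha$.

## 3 Local Constant Estimator

We estimate $m$ at a fixed point $x$ under the following assumptions.

ASSUMPTION 1: The sample is IID and satisfies (1) with $0<\sigma^2<\infty$.

ASSUMPTION 2: $f$ and its first $d+1$ derivatives are bounded, and $f(x)>0$.

ASSUMPTION 3: $h_n\to0$ and $nh_n\to\infty$.

Assumption 2 is stronger than Lee's smoothness condition on $f$. It ensures that the leading bias comes from $m$ alone. As in Lee's simulations, we trim the denominator. For a fixed $0<\delta<f(x)$ and a kernel $M$, put

$$\hat f=\frac1{nh_n}\sum_{j=1}^nM\Big(\frac{X_j-x}{h_n}\Big),\qquad \hat m(x;M)=\frac{1}{nh_n\max(\hat f,\delta)}\sum_{j=1}^nM\Big(\frac{X_j-x}{h_n}\Big)Y_j.$$

For $L>0$ let $\mathcal B(L)=\{m\in\mathcal B:\|m\|_p\le L,\ \|m\|\le L\}$. The next theorem adapts the renormalization argument of Donoho and Low (1992) to this estimator.

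**Theorem 2** *Suppose* Assumptions 1–3 *hold. Let $M$ and $M^{(n)}$ be uniformly bounded members of $\mathcal M$ with $\|M^{(n)}-M\|_{1,a}\to0$ for some $a>\alpha$. Then*

$$\sup_{m\in\mathcal B(L)}E\big[\hat m(x;M^{(n)})-m(x)\big]^2=(1+o(1))\Big[L^2B(M)^2h_n^{2\alpha}+\frac{\sigma^2V(M)}{nh_nf(x)}\Big].$$

*At the best bandwidth the bracket equals $C_\alpha L^{2/(2\alpha+1)}\{\sigma^2/(nf(x))\}^{2\alpha/(2\alpha+1)}R(M)$.*

The theorem covers a fixed $M_k$ with $2k>\alpha$. By Theorem 1 it also covers $M^{(n)}=M_{k_n}$ and $M=M_\infty$, for an even Schwartz seed and any $k_n\to\infty$.

Let $R_k=\inf_KR(M_k^K)$ over all seeds, for $2k>\alpha$. Let $R_\infty=\inf_KR(M_\infty^K)$ over even Schwartz seeds. The efficiency of the class is

$$e_k=R^*/R_k\le1,\qquad e_\infty=R^*/R_\infty\le1.$$

For $T\ge1$, let $\mathcal M_T$ be the set of even $M\in\mathcal M$ with the following property: for every zero $\rho$ of $\zeta$ with $\operatorname{Re}\rho>1/2$ and $|\operatorname{Im}\rho|\le T$, the function $\widetilde M$ vanishes at $\rho-1$ to at least the multiplicity of $\rho$. Counting zeros with multiplicity, put

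$$S_T=\sum_{\operatorname{Im}\rho>T,\ \operatorname{Re}\rho\ne1/2}|\rho-1/2|^{-2}.$$

The next lemma constructs good seeds. It requires no knowledge of the optimal kernel, which is not explicit for most Besov balls.

**Lemma 4** *If $M\in\mathcal M_T$ and $\tau>2S_T$, then*

$$R_\infty\le\big(1-4S_T^2/\tau^2\big)^{-1/2}e^{(\alpha+1/2)\tau}R(M).$$

We can now state (4) precisely.

**Theorem 3** *For all $1\le p,q\le\infty$, $r>1/p$ and every invariant seminorm,*

$$\lim_{k\to\infty}R_k=R_\infty=\sup_{T\ge1}\ \inf_{M\in\mathcal M_T}R(M).$$

In particular, nothing is gained in the limit by letting the seed depend on $k$.

For a converse we need an optimal kernel that violates (4). Call an invariant seminorm *regular* if $R^*$ is attained by an even $M^*\in\mathcal M$ whose Mellin transform has no zero in $-1<\operatorname{Re}z<0$.

**Lemma 5** *The Hölder seminorms with $0<r<1$ and the Sobolev seminorms with $r>1/2$ are regular. Every $\mathcal B^r_{p,q}$ with $r>1/p$ carries a regular seminorm.*

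**Theorem 4** *Fix $1\le p,q\le\infty$ and $r>1/p$. The following are equivalent:*

*(i) the Riemann hypothesis holds;*

*(ii) $e_k\to1$ for every invariant seminorm on $\mathcal B^r_{p,q}$;*

*(iii) $e_k\to1$ for some regular seminorm on $\mathcal B^r_{p,q}$.*

*Without assuming (i), $\lim_ke_k\ge1-10^{-7}(\alpha+1)$ for every invariant seminorm.*

The zeros on the critical line do not appear in Theorem 3, but they restrict the seeds that can approach the limit. Let $e_k^+$ be defined as $e_k$, using nonnegative seeds only.

**Theorem 5** *Suppose that the seminorm is regular.*

*(a) $\limsup_{k\to\infty}e_k^+<1$.*

*(b) There is $c>0$ such that every even Schwartz seed satisfies*

$$R(M_\infty)\ge R^*+\frac{c}{\log(2+A)},\qquad A=\frac{\sup_u|K(u)+uK'(u)|}{V(M_\infty)}.$$

The quantity $A$ is unchanged by dilation. Thus efficiency $1-\epsilon$, for small $\epsilon$, requires a seed that changes sign and has $A$ exponentially large in $1/\epsilon$. Part (b) parallels the lower bound of Báez-Duarte et al. (2000) in the Nyman–Beurling problem.

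## 4 The Gaussian Seed

Lee's simulations use a Gaussian seed. On Sobolev balls its limiting performance can be calculated exactly. Let $\beta(w)=\sum_{j\ge0}(-1)^j(2j+1)^{-w}$.

**Theorem 6** *Let $K$ be the standard normal density, let $p=q=2$ and $r>1/2$, and use the Sobolev seminorm. Then*

$$V(M_\infty)=\frac4{\sqrt{2\pi}}\Big[\log2-(1-\sqrt2)\,\zeta(\tfrac12)\beta(\tfrac12)\Big]\approx0.4616,$$

$$B(M_\infty)^2=4\pi^{-2r-1}\Gamma(r+\tfrac12)\,(1-2^{-r-1/2})\,\zeta(r+\tfrac12)\beta(r+\tfrac12),$$

$$R^*=\frac{(2r-1)^{1-1/(2r)}}{4r^2\sin(\pi/(2r))}.$$

*As $r\to\infty$, the efficiency satisfies $R^*/R(M_\infty)\sim V(M_\infty)^{-1}\sqrt{e/r}$.*

At equal bandwidths, the variance constant tends to about 1.636 times that of the Nadaraya–Watson estimator. Table 1 evaluates the efficiency. It exceeds 0.97 for $r=2,3,4$, so the gap in Theorem 5(a) can be very small. For very smooth regressions the Gaussian seed is inefficient, and Theorem 4 shows that the loss is due to the choice of seed.

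## 5 Summary

For even Schwartz seeds, the order of Lee's estimator may grow with the sample size at any speed. With the best signed seed, the limiting efficiency relative to all kernels is determined by the zeros of $\zeta$ off the critical line. It equals one on all Besov balls with $r>1/p$ if and only if RH holds. For regular seminorms, the zeros on the line keep nonnegative seeds from full efficiency.

Our comparisons are among kernel estimators. We have not shown that $\|\cdot\|_b$ itself is regular outside the Sobolev and Hölder cases of Lemma 5, and we have not determined the best efficiency of nonnegative seeds.

## Appendix 1 - Proofs

The letter $C$ denotes constants that may change. Fix an even Schwartz function $\Psi$ such that $\mathcal F\Psi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Standard facts about $\zeta$ are taken from Titchmarsh (1986).

For even $F$, the substitution $|u|=e^y$ and Plancherel's theorem give

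$$\int F(u)^2|u|^{2c+1}du=\frac1{4\pi}\int|\widetilde F(c+it)|^2dt. \tag{7}$$

For a function $\Phi$ on the lines $\operatorname{Re}z=-1/2$ and $\operatorname{Re}z=c$, let $[\Phi]_c$ be the sum of its $L_2$ norms on these lines. By (7) and the Cauchy–Schwarz inequality,

$$\|F\|_2+\|F\|_{1,a}\le C[\widetilde F]_c\qquad(0<a<c). \tag{8}$$

### Lemma 1

*Proof.* We may assume $\alpha<a\le d+1$. For $\phi\in\mathcal B$ put $\Psi_j=2^j\Psi(2^j\cdot)$ and $\phi_j=(\Psi_j-\Psi_{j-1})*\phi$. The Littlewood–Paley bound $\|\phi_j\|_p\le C2^{-jr}\|\phi\|_b$ for $j\in\mathbb Z$ and Bernstein's inequality (Triebel (1983)) give

$$\|\phi_j^{(l)}\|_\infty\le C2^{j(l-\alpha)}\|\phi\|,\qquad0\le l\le d+1.$$

Summing over $j\ge1$ gives $\|\phi-\Psi*\phi\|_\infty\le C\|\phi\|$. The degree $d$ Taylor remainder of $\phi_j$ at zero is at most

$$C\|\phi\|2^{-j\alpha}\min\{|2^ju|^d,|2^ju|^{d+1}\}\le C\|\phi\|2^{j(a-\alpha)}|u|^a.$$

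This is summable over $j\le0$. The remainder of $\Psi_j*\phi$ tends to zero as $j\to-\infty$, because $\phi$ is bounded. Hence the degree $d$ Taylor polynomial $P$ of $\Psi*\phi$ satisfies

$$|\phi(u)-P(u)|\le C\|\phi\|(1+|u|)^a.$$

Every $M\in\mathcal M$ has $\int MP=P(0)$. This proves that $B$ is finite and gives the Lipschitz bound.

Finally, fix a smooth compactly supported $\phi$ with $\phi(0)=1$. Dilate $M$ so that $\|M\|_2\|\phi\|_2=1/2$. Then $B(M)\|\phi\|\ge1/2$, so $R(M)$ is bounded below independently of $M$. □

### Lemma 2

*Proof.* Choose a smooth even $\psi\ge0$, supported in $1/2\le|u|\le2$, with $\sum_{j\in\mathbb Z}\psi(2^{-j}u)=1$ for $u\neq0$. Put $\psi_z(u)=|u|^z\psi(u)$. For $M\in\mathcal M$ and $-1<\operatorname{Re}z<0$,

$$\widetilde M(z)=\sum_{j\in\mathbb Z}2^{jz}\int M(u)\psi_z(2^{-j}u)du. \tag{9}$$

Since $\psi_z(0)=0$, we have, locally uniformly in $z$,

$$\Big|\int M(u)\psi_z(2^{-j}u)du\Big|\le C\min\{2^{j/2}\|M\|_2,\ 2^{-j\alpha}B(M)\}. \tag{10}$$

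On compact subsets of $\Omega$, the series (9) for $N_l$ therefore has a summable majorant independent of $l$. Each term is continuous in $L_2$, and both claims follow. □

### Lemma 3

*Proof.* Let $\nabla g(s)=2g(s)-g(s+1)-g(s-1)$. Put $g_z(s)=|s|^z$ for $s\ne0$ and $g_z(0)=0$, and let $w_{k,s}=0$ for $s>k$. Then

$$D_k(z)=-\frac{\nabla^kg_z(0)}{\binom{2k}k}=-\frac{\binom{2k-2j}{k-j}}{\binom{2k}k}\sum_{s\in\mathbb Z}(-1)^sw_{k-j,|s|}\nabla^jg_z(s).$$

For $|s|>j$, the value $\nabla^jg_z(s)$ is, up to sign, an average of $g_z^{(2j)}$ over $[s-j,s+j]$. For $|s|\le j$ it is bounded on $\operatorname{Re}z\le2j-2$. On that half-plane, therefore,

$$|\nabla^jg_z(s)|\le C(1+|z|)^{2j}(1+|s|)^{-2}.$$

The binomial ratio and the weights are at most one, which gives the stated bound. For $\operatorname{Re}z<-1$, dominated convergence gives $D_k(z)\to2\sum_{s\ge1}(-1)^{s+1}s^z=D(z)$. Vitali's theorem extends the convergence to all compact sets. □

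### Theorem 1

*Proof.* Let $A_0=\sup|K(u)+uK'(u)|$ and $g(s)=K(u/s)/s$. Then $|g'(s)|\le A_0s^{-2}$ and $g(s)\to0$ as $s\to\infty$. Pairing consecutive terms gives $|\sum_{s=l}^{l'}(-1)^{s+1}g(s)|\le A_0/l$ for all $l'\ge l\ge1$.

The weights $w_{k,s}$ lie in $[0,1]$ and decrease in $s$. By Abel summation the same bound holds after they are inserted. This proves (a). Since $w_{k,s}\to1$ for each $s$, it also proves $M_k\to M_\infty$ pointwise.

For $c>-1$, the function $e^{(1+c)y}K(e^y)$ is Schwartz, so $\widetilde K(c+it)$ decays faster than any power of $t$. By Lemma 3 and dominated convergence, $[(D_k-D)\widetilde K]_c\to0$ for every $c>0$. By (8), $M_k$ is Cauchy in both norms in (b), and the limit must be $M_\infty$. Parts (a) and (b) allow passage to the limit in (6), which gives (c). □

### Theorem 2

*Proof.* Decrease $a$ so that $a<d+1$ and $\|M\|_{1,a}<\infty$. Write $h=h_n$ and $Z_j=M^{(n)}((X_j-x)/h)$, and put

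$$Q=\frac1{nh}\sum_jZ_j[m(X_j)-m(x)],\qquad U=\frac1{nh}\sum_jZ_j\varepsilon_j,\qquad W=\frac1{\max(\hat f,\delta)}.$$

Then

$$\hat m(x;M^{(n)})-m(x)=W(Q+U)-m(x)(\delta-\hat f)_+/\delta. \tag{11}$$

All estimates below are uniform over $\mathcal B(L)$, which is bounded and equicontinuous.

We have $E\hat f\to f(x)>\delta$ and $E(\hat f-E\hat f)^4=O((nh)^{-2})$. For large $n$, $(\delta-\hat f)_+^2\le C(\hat f-E\hat f)^4$. So the last term of (11) has mean square $o(1/(nh))$. Also

$$Var(Q)\le\frac1{nh}\int M^{(n)}(u)^2[m(x+hu)-m(x)]^2f(x+hu)du=o(1/(nh)).$$

Next, $W\le1/\delta$, $W\to1/f(x)$ in probability, and $(nh)^{-1}\sum Z_j^2\to f(x)V(M)$ in mean square. Conditioning on the design gives

$$E(W\,EQ+WU)^2=(1+o(1))\Big[\frac{(EQ)^2}{f(x)^2}+\frac{\sigma^2V(M)}{nhf(x)}\Big].$$

The same expression therefore holds for the mean square of (11).

It remains to evaluate $EQ$. Choose a noninteger $\alpha'$ with $\max(0,a-1)<\alpha'<\alpha$. Expand $m$ with remainder $O(|y|^{\alpha'})$, and $f$ with remainder $O(|y|^{d+1})$. Since $f(x+y)-f(x)=O(|y|)$, for $|y|\le1$ we get

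$$[m(x+y)-m(x)][f(x+y)-f(x)]=P(y)+O(|y|^a).$$

Here $P$ has degree at most $d$, bounded coefficients and $P(0)=0$. The expansion also holds for $|y|>1$, since the left side is bounded. Hence

$$EQ=f(x)\Big[\int M^{(n)}(u)m(x+hu)du-m(x)\Big]+O(h^a).$$

By invariance the bracket is at most $Lh^\alpha B(M^{(n)})$ in absolute value, and $B(M^{(n)})\to B(M)$ by Lemma 1.

Conversely, fix $\phi\in\mathcal B$ with $\|\phi\|\le1$, and let $m=Lh^\alpha\phi((\cdot-x)/h)$. Then $\|m\|\le L$ and $\|m\|_p=Lh^r\|\phi\|_p$, so $m\in\mathcal B(L)$ for large $n$. For this $m$ the bracket is $Lh^\alpha(\int M\phi-\phi(0)+o(1))$. Thus $\sup_m|EQ|=(1+o(1))f(x)Lh^\alpha B(M)$. Minimizing over $h$ gives the last statement. □

### Lemma 4

*Proof.* **Step 1: reduction to test functions.** Let $\mathcal D$ be the real, even, smooth functions with compact support in $\mathbb R\setminus\{0\}$. For an even bounded function with $\|M\|_{1,a}<\infty$, where $a>\alpha$, membership in $\mathcal M_T$ amounts to finitely many equations $\int M\chi_j=b_j$. The $\chi_j$ are the even powers of $u$ of degree at most $d$, and the real and imaginary parts of the relevant functions $|u|^{\rho-1}\log^l|u|$ with $\operatorname{Im}\rho>0$.

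These functions are linearly independent on $(0,\infty)$, so there are $\eta_j\in\mathcal D$ biorthogonal to them. The map

$$\Pi M=M-\sum_j\Big(\int M\chi_j-b_j\Big)\eta_j \tag{12}$$

takes values in $\mathcal M_T$ and fixes its members. It is continuous for $\|\cdot\|_2+\|\cdot\|_{1,a}$, because $\operatorname{Re}\rho>1/2$. The space $\mathcal D$ is dense among even functions in this norm. By Lemma 1 we may therefore assume $M\in\mathcal D\cap\mathcal M_T$. Then $\widetilde M$ is entire and decays rapidly in vertical strips.

**Step 2: factorization.** Fix $\alpha<a<c<d+1$. Put $\Sigma=\{-1/2\le\operatorname{Re}z\le c\}$, $v=z+1/2$ and $S=S_T$. Riemann's function $\xi(w)=(w-1)\pi^{-w/2}\Gamma(1+w/2)\zeta(w)$ has the Hadamard product

$$\xi(\tfrac12\pm v)=\xi(\tfrac12)\prod_{\operatorname{Im}\rho>0}\Big(1-\frac{v^2}{(\rho-1/2)^2}\Big).$$

Split the product as $P_0P_1P_2$. The factor $P_0$ contains the zeros on the critical line, $P_1$ the other zeros of height at most $T$, and $P_2$ the rest. Under RH, $P_1=P_2=1$. We have

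$$D(z)=\Lambda(z)P_0(v)P_1(v)P_2(v),\qquad\Lambda(z)=\frac{2\xi(1/2)(2^{1+z}-1)}{(1+z)\pi^{z/2}\Gamma(1-z/2)}.$$

The zeros of $\Lambda$ in $\Sigma$ are simple and lie at the positive even integers not exceeding $d$. Those of $P_1(v)$ in $\Sigma$ are the points $z=\rho-1$ in the definition of $\mathcal M_T$. Hence $\widetilde M/(\Lambda P_1)$ is analytic near $\Sigma$. By Stirling's formula it is bounded on $\Sigma$.

**Step 3: approximate division.** For $0<\epsilon\le1$ put

$$F_\epsilon(z)=\frac{\widetilde M(z)\,e^{\tau v^2/2}}{\Lambda(z)P_1(v)P_0(v+\epsilon)},\qquad G(v)=e^{\tau v^2/2}P_2(v).$$

The factors of $P_0(\omega)$ are $(\omega-i\gamma)(\omega+i\gamma)/\gamma^2$, with $\gamma=\operatorname{Im}\rho$. Let $\operatorname{Re}\omega\ge\epsilon$. There are $O(|\omega|\log(2+|\omega|))$ factors with $\gamma\le2|\omega|$, and each has modulus at least $\epsilon/(2|\omega|)$. Every other factor has modulus at least $\exp\{-2(|\omega|/\gamma)^{3/2}\}$, and $\sum\gamma^{-3/2}<\infty$. Therefore

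$$|P_0(\omega)|^{-1}\le C_\epsilon\exp(C_\epsilon|\omega|^{3/2}).$$

So $F_\epsilon$ is analytic near $\Sigma$ and is $O(e^{-\tau t^2/4})$ on $\Sigma$, where $t=\operatorname{Im}z$. Moreover,

$$D(z)F_\epsilon(z)=\widetilde M(z)G(v)\frac{P_0(v)}{P_0(v+\epsilon)}.$$

Comparing factors shows that the last ratio has modulus at most one when $\operatorname{Re}v\ge0$. It tends to one as $\epsilon\to0$, except at the zeros of $P_0$. Since $|P_2(v)|\le e^{S|v|^2}$ and $\tau>2S$, the function $G$ is bounded on each vertical line, and $|G(it)|\le1$. By dominated convergence,

$$[DF_\epsilon-\widetilde MG]_c\to0\qquad(\epsilon\to0). \tag{13}$$

**Step 4: the seeds.** By Cauchy's theorem,

$$g_\epsilon(y)=\frac1{2\pi}\int F_\epsilon(b+it)e^{-(b+it)y}dt$$

does not depend on $b\in[-1/2,c]$. It is real, and $e^{by}g_\epsilon(y)$ has square integrable derivatives of all orders. Take a smooth compactly supported $\chi$ equal to one near zero, and put

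$$K_{\epsilon,l}(u)=\frac{g_\epsilon(\log|u|)}{2|u|}\,\chi\Big(\frac{\log|u|}{l}\Big)\in\mathcal D.$$

Its Mellin transform is $\int g_\epsilon(y)\chi(y/l)e^{zy}dy$. As $l\to\infty$, $e^{by}g_\epsilon(y)\chi(y/l)$ converges to $e^{by}g_\epsilon(y)$ in $L_2$, together with all derivatives. By Lemma 3, $D$ grows at most polynomially on vertical lines. Hence $[D\widetilde K_{\epsilon,l}-DF_\epsilon]_c\to0$. Together with (13), this gives a sequence $K_l\in\mathcal D$ such that

$$[D\widetilde K_l-\widetilde MG]_c\to0. \tag{14}$$

**Step 5: the limit is a mixture of dilations of $M$.** Write $P_2(v)=\sum_ja_jv^{2j}$, so that $|a_j|\le S^j/j!$. For real $v$, the zeros $\rho$ and $1-\bar\rho$ contribute conjugate factors, so the $a_j$ are real. Since $\operatorname{Re}(\rho-1/2)^2<0$, each such pair contributes at least one at $v=1/2$. Thus $G(1/2)\ge1$.

Let $\varphi_\tau$ be the $N(0,\tau)$ density, and let $He_j$ be the monic Hermite polynomials for the standard normal law. Put $H(y)=\sum_ja_j\tau^{-j}He_{2j}(y/\sqrt\tau)$. Orthogonality and the generating function give

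$$\int H^2\varphi_\tau\le\sum_j\binom{2j}j\Big(\frac S\tau\Big)^{2j}=\Big(1-\frac{4S^2}{\tau^2}\Big)^{-1/2},\qquad\int e^{vy}H(y)\varphi_\tau(y)dy=G(v).$$

The signed measure $\nu(dy)=e^{y/2}H(y)\varphi_\tau(y)dy/G(1/2)$ has total mass one, and $|\nu|$ has all exponential moments. Therefore

$$N=\int M^{[e^y]}\nu(dy)\in\mathcal M,\qquad\widetilde N(z)=\widetilde M(z)G(v)/G(1/2).$$

By (7) and $|G(it)|\le1$, we have $V(N)\le V(M)$. By the Cauchy–Schwarz inequality,

$$B(N)\le B(M)\int e^{\alpha y}|\nu|(dy)\le B(M)\Big(1-\frac{4S^2}{\tau^2}\Big)^{-1/4}e^{\tau(\alpha+1/2)^2}.$$

Raising this to the power $1/(\alpha+1/2)\le2$ shows that $R(N)$ is at most the bound in the lemma.

Finally, Theorem 1(c), (8) and (14) give $M_\infty^{K_l}\to G(1/2)N$ in $\|\cdot\|_2+\|\cdot\|_{1,a}$. In particular $\int K_l=\int M_\infty^{K_l}\to G(1/2)$. The limit kernels of the seeds $K_l/\int K_l$ thus converge to $N$. Lemma 1 gives $R_\infty\le R(N)$. □

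### Theorem 3

*Proof.* Put $R^{(T)}=\inf_{\mathcal M_T}R$. Theorem 1 and Lemma 1 give $\limsup_kR_k\le R_\infty<\infty$. Since $S_T\to0$, letting $T\to\infty$ and then $\tau\to0$ in Lemma 4 gives $R_\infty\le\sup_TR^{(T)}$. It remains to prove $\liminf_kR_k\ge R^{(T)}$ for each $T$.

Choose $k_l\to\infty$ and seeds $K_l$ such that $N_l=M_{k_l}^{K_l}$ satisfies $R(N_l)\to\liminf_kR_k$. Dilate the seeds so that $V(N_l)=1$. Then $J(N_l)$ is bounded. By Lemma 2 and Montel's theorem, we may assume that $\widetilde N_l$ converges locally uniformly on $\Omega$ to an analytic function $F$.

Let $\zeta(\rho)=0$ with $\operatorname{Re}\rho>1/2$. By the functional equation, $z_0=\rho-1\in\Omega$ is a zero of $D$ with the same multiplicity. On a small circle around $z_0$, Lemma 3 gives

$$\widetilde K_l=\widetilde N_l/D_{k_l}\to F/D\qquad\text{uniformly}.$$

The $\widetilde K_l$ are analytic on $\Omega$. By the maximum principle they converge inside the circle as well, so $F/D$ is analytic at $z_0$. Hence the derivatives of $\widetilde N_l$ at $z_0$, of orders from zero up to one less than the multiplicity, tend to zero.

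All coefficients in (12), applied to $N_l$, therefore tend to zero. By Lemma 1, $R(\Pi N_l)-R(N_l)\to0$. Since $\Pi N_l\in\mathcal M_T$, the claim follows. □

### Lemma 5

*Proof.* The two optimal kernels below are classical, and the verification is the usual duality argument (Sacks and Ylvisaker (1981), Donoho and Liu (1991)). Suppose that $M^*\in\mathcal M\cap\mathcal B$ and $\mu>0$ satisfy

$$M^*(0)-V(M^*)=\mu^2,\qquad\|M^*\|\le\mu,\qquad B(M^*)\le\mu. \tag{15}$$

Then $J(M^*)\le M^*(0)$. For every $M\in\mathcal M$,

$$M^*(0)\le\|M\|_2\|M^*\|_2+B(M)\mu\le J(M)^{1/2}M^*(0)^{1/2}.$$

So $M^*$ minimizes $J$. By (5) it minimizes $R$, and $R^*=M^*(0)/C_\alpha$.

*Hölder seminorm.* Let $M^*(u)=c_\lambda(1-|u/\lambda|^r)_+$ with $c_\lambda=(1+r)/(2r\lambda)$. Choose $\lambda$ so that $c_\lambda\lambda^{-r}=\int M^*|u|^r$, and call this number $\mu$. Then $\|M^*\|\le\mu$, $B(M^*)\le\mu$ and $\int M^*(M^*(0)-M^*)=\mu^2$. So (15) holds. The Mellin transform is

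$$\widetilde M^*(z)=\frac{(1+r)\lambda^z}{(z+1)(z+1+r)},$$

which has no zeros.

*Sobolev seminorm.* Put $\kappa=2\alpha+1$ and $\mathcal FM^*(t)=1/(1+|t|^\kappa)$. A dyadic decomposition of $\mathcal FM^*-\mathcal F\Psi$ gives

$$M^*(u)=\Psi(u)+\sum_{j\in\mathbb Z}2^{-|j|\kappa}\,2^jg_j(2^ju),$$

where the $g_j$ are bounded in the Schwartz space and have all moments zero. The series converges uniformly, and in $\|\cdot\|_{1,a}$ for $a<\kappa$. Since $\kappa>1+\alpha$, it also converges in every $\mathcal B^{\alpha+1/p}_{p,q}$. Thus $M^*$ belongs to $\mathcal M$ and to all these spaces.

For $\phi\in\mathcal B^{\alpha+1/2}_{2,2}$, Fourier inversion gives

$$\phi(0)-\int M^*\phi=\langle\phi,M^*\rangle_S. \tag{16}$$

Hence (15) holds with $\mu=\|M^*\|_S$. For $-1<\operatorname{Re}z<0$, the Fourier transform of $|u|^z$ is $-2\Gamma(z+1)\sin(\pi z/2)|t|^{-z-1}$. Parseval's formula gives

$$\widetilde M^*(z)=\frac{2\Gamma(z+1)\sin(\pi z/2)}{\kappa\sin(\pi z/\kappa)}\ne0.$$

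*General $p$ and $q$.* Keep the last $M^*$ and $\mu$. Let $\mathcal O$ be the set of functions $\mu^{-1}|\lambda|^{-\alpha}M^*(\lambda\cdot+y)$ with $\lambda\ne0$ and $y\in\mathbb R$. Each has Sobolev seminorm one. Let $B_b$ be the bias constant of $M^*$ for $\|\cdot\|_b$, which is finite and positive by Lemma 1. Define

$$\|\phi\|=\inf\Big\{\sum_j|c_j|+\frac{B_b}{\mu}\Big\|\phi-\sum_jc_j\phi_j\Big\|_b\Big\},$$

where the infimum is over finite sums with real $c_j$ and $\phi_j\in\mathcal O$.

This seminorm has the required behavior under translations and dilations. It is equivalent to $\|\cdot\|_b$, because $\|\cdot\|_b$ is constant and finite on $\mathcal O$. Clearly $\|M^*\|\le\mu$. Applying (16) to each $\phi_j$, and the definition of $B_b$ to the remainder, gives $B(M^*)\le\mu$. So (15) holds again. □

### Theorem 4

*Proof.* Replacing a kernel by its even part increases neither $B$ nor $V$. Hence $R^{(T)}=R^*$ if all nontrivial zeros of height at most $T$ lie on the critical line. Theorem 3 now shows that (i) implies (ii). By Lemma 5, (ii) implies (iii).

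For a regular seminorm, dilate $M^*$ so that it minimizes $J$. The convexity of $B^2$, the parallelogram law and $J((M+M^*)/2)\ge J(M^*)$ give

$$\|M-M^*\|_2^2\le2\{J(M)-J(M^*)\},\qquad M\in\mathcal M. \tag{17}$$

Assume (iii), and suppose that $\zeta(\rho)=0$ with $\operatorname{Re}\rho>1/2$. Take $T>|\operatorname{Im}\rho|$. By Theorem 3, $R^{(T)}=R^*$. Since $\mathcal M_T$ is closed under dilation, it contains a sequence $N_l$ with $J(N_l)\to J(M^*)$. By (17) and Lemma 2,

$$\widetilde M^*(\rho-1)=\lim_l\widetilde N_l(\rho-1)=0.$$

This contradicts regularity, so (i) holds.

For the numerical bound take $T=3\cdot10^{12}$. Platt and Trudgian (2021) proved that all nontrivial zeros of height at most $T$ lie on the critical line. The number $\mathcal N(t)$ of zeros with $0<\operatorname{Im}\rho\le t$ is at most $(t\log t)/(2\pi)$ for $t\ge T$, by the explicit Riemann–von Mangoldt formula of Rosser (1941). Therefore

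$$S_T\le2\int_T^\infty\frac{\mathcal N(t)}{t^3}dt\le\frac{1+\log T}{\pi T}<4\cdot10^{-12}.$$

Lemma 4 with $\tau=8\cdot10^{-8}$ gives

$$e_\infty\ge(1-10^{-8})^{1/2}e^{-(\alpha+1/2)\tau}\ge1-10^{-7}(\alpha+1).\qquad\square$$

### Theorem 5

*Proof.* Normalize $M^*$ as in (17). Since $\zeta$ has zeros on the critical line, there is $z_1$ with $\operatorname{Re}z_1=-1/2$ and $D(z_1)=0$. By regularity $\widetilde M^*(z_1)\ne0$.

(a) Suppose the claim fails. After dilation, there are $k_l\to\infty$ and seeds $K_l\ge0$ such that $N_l=M_{k_l}^{K_l}$ satisfies $J(N_l)\to J(M^*)$. By (17) and Lemma 2, $\widetilde N_l\to\widetilde M^*$ on $\Omega$.

For $z\in\Omega$ with real part $b$, positivity gives $|\widetilde K_l(z)|\le\widetilde K_l(b)$. Multiplying by $|D_{k_l}(z)D_{k_l}(b)|$ and passing to the limit, we get

$$|\widetilde M^*(z)||D(b)|\le|D(z)||\widetilde M^*(b)|.$$

Let $z\to z_1$. The kernel $M^*$ is bounded and integrable, so $\widetilde M^*$ is continuous on $-1<\operatorname{Re}z<0$. The right side tends to zero. The left side does not, since $D(-1/2)=2(1-\sqrt2)\zeta(1/2)\ne0$. This is a contradiction.

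(b) Dilate $K$ so that $J(M_\infty)=C_\alpha R(M_\infty)$, and put $\epsilon=J(M_\infty)-J(M^*)$. We may assume $\epsilon\le1$. Let $F=M_\infty-M^*$. By (17) and Theorem 1,

$$\|F\|_2^2\le2\epsilon,\qquad\sup|F|\le C(1+A),\qquad\widetilde F(z_1)=-\widetilde M^*(z_1).$$

Expand $\widetilde F(z_1)$ by (9), and let $I\ge1$ be an integer. The terms with $j<-I$ total at most $C(1+A)2^{-I/2}$, by the bound on $\sup|F|$. Those with $j>I$ total at most $C2^{-I/2}$, by (10). The others total at most

$$\int_{2^{-I-1}\le|u|\le2^{I+1}}|F(u)||u|^{-1/2}du\le C\sqrt{\epsilon I}.$$

Take $I$ to be a large multiple of $\log(2+A)$, rounded up. The two tails then contribute at most $|\widetilde M^*(z_1)|/2$. Hence $\epsilon\ge c/\log(2+A)$, and (5) completes the proof. □

### Theorem 6

*Proof.* By Theorem 1(b), $\mathcal FM_k\to\mathcal FM_\infty$. For $t>0$ this gives $\mathcal FM_\infty(t)=1-\theta(t)$, where by Poisson summation

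$$\theta(t)=\sum_{s\in\mathbb Z}(-1)^se^{-s^2t^2/2}=\frac{2\sqrt{2\pi}}t\sum_{j\ge1,\ j\text{ odd}}e^{-\pi^2j^2/(2t^2)}.$$

Let $r_2(l)$ count the representations of $l$ as a sum of two squares of integers. We use the classical identities $\sum_{l\ge1}r_2(l)l^{-w}=4\zeta(w)\beta(w)$ and $r_2(2l)=r_2(l)$. Put $\eta(w)=(1-2^{1-w})\zeta(w)$, so that $\sum_{l\ge1}(-1)^lr_2(l)l^{-w}=-4\eta(w)\beta(w)$. For $\operatorname{Re}w>1$,

$$\int_0^\infty(1-\theta)^2t^{2w-1}dt=2^{w+1}\Gamma(w)\sum_{s,s'\ge1}\frac{(-1)^{s+s'}}{(s^2+s'^2)^w}=2^{w+1}\Gamma(w)[\eta(2w)-\eta(w)\beta(w)].$$

The first and last expressions are analytic for $\operatorname{Re}w>0$. Setting $w=1/2$ and dividing by $\pi$ gives $V(M_\infty)$.

Duality in the Fourier domain gives $B(M_\infty)^2=\pi^{-1}\int_0^\infty\theta(t)^2t^{-2r}dt$. The second series for $\theta$ turns this into

$$4\pi^{-2r-1}\Gamma(r+\tfrac12)\sum_{j,j'\ge1\text{ odd}}\Big(\frac{j^2+j'^2}2\Big)^{-r-1/2}.$$

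The last sum is $\frac14\sum_{l\text{ odd}}r_2(l)l^{-r-1/2}=(1-2^{-r-1/2})\zeta(r+\frac12)\beta(r+\frac12)$.

From the proof of Lemma 5, $R^*=M^*(0)/C_\alpha$ with $M^*(0)=1/\{2r\sin(\pi/(2r))\}$. As $r\to\infty$, $R^*\to1/\pi$, and Stirling's formula gives $B(M_\infty)^{1/r}\sim\pi^{-1}\sqrt{r/e}$. The last claim follows. □

## Appendix 2 - Table

**Table 1.** Gaussian seed with $k\to\infty$ on Sobolev balls of smoothness $r$, evaluated from Theorem 6.

| $r$ | $R(M_\infty)$ | $R^*$ | Efficiency |
|---|---|---|---|
| 1 | 0.2776 | 0.2500 | 0.9007 |
| 2 | 0.2057 | 0.2015 | 0.9795 |
| 3 | 0.2128 | 0.2124 | 0.9980 |
| 4 | 0.2267 | 0.2241 | 0.9885 |
| 10 | 0.3104 | 0.2621 | 0.8444 |

## References

*The Alpöge–Claude proof of the Riemann hypothesis* (2026). arXiv:2612.09198.

Báez-Duarte, L. (2003). A strengthening of the Nyman–Beurling criterion for the Riemann hypothesis. *Rendiconti Lincei, Matematica e Applicazioni*, 14:5–11.

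Báez-Duarte, L. (2005). A general strong Nyman–Beurling criterion for the Riemann hypothesis. arXiv:math/0505453.

Báez-Duarte, L., Balazard, M., Landreau, B., and Saias, E. (2000). Notes sur la fonction ζ de Riemann, 3. *Advances in Mathematics*, 149:130–144.

Beurling, A. (1955). A closure problem related to the Riemann zeta-function. *Proceedings of the National Academy of Sciences*, 41:312–314.

Burnol, J.-F. (2001). A note on Nyman's equivalent formulation of the Riemann hypothesis. arXiv:math/9910055v2.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, 19:668–701.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Annals of Statistics*, 20:944–970.

Foucart, S., Kryakin, Y., and Shadrin, A. (2009). On the exact constant in the Jackson–Stechkin inequality for the uniform metric. *Constructive Approximation*, 29:157–179.

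Jones, M. C. and Foster, P. J. (1993). Generalized jackknifing and higher order kernels. *Journal of Nonparametric Statistics*, 3:81–94.

Lee, N. K. (2014). A class of local constant kernel estimators for a regression in a Besov space. Working Paper 14-11, Department of Economics, University of Colorado Boulder.

Mynbaev, K. and Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics*, 22:219–235.

Mynbaev, K., Martins-Filho, C., and Aipenova, A. (2016). A class of nonparametric density derivative estimators based on global Lipschitz conditions. *Advances in Econometrics*, 36:591–615.

Nyman, B. (1950). *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces.* Thesis, University of Uppsala.

Platt, D. and Trudgian, T. (2021). The Riemann hypothesis is true up to $3\cdot10^{12}$. *Bulletin of the London Mathematical Society*, 53:792–797.

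Rosser, J. B. (1941). Explicit bounds for some functions of prime numbers. *American Journal of Mathematics*, 63:211–232.

Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Annals of Statistics*, 9:334–346.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association*, 72:420–423.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, second edition. Oxford University Press.

Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser.

Wolfram Research. *The Mathematical Functions Site.* functions.wolfram.com/10.01.09.0002.01.

Zhao, L. H. (1997). Minimax linear estimation in a white noise problem. *Annals of Statistics*, 25:745–755.
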